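# How Many Binary Tensors Does a Layer Need? The Worst-Case Error of Network Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Network sketching replaces the filters of a pre-trained layer by linear combinations of binary tensors. This paper studies the best worst-case trade-off between the number of tensors and the relative Frobenius error. The layer has $n$ filters of size $t$, and its $mn$ binary tensors may be shared freely among the filters. Put $\tau=t/n$. We prove that, as $\tau\to\infty$, the fraction of energy that can always be retained is $\min\{1,\,m\log\log\tau/\log\tau\}+o(1)$. For $C\tau^{1/m}\le m\le\tau/2$, with $C$ an absolute constant, the logarithm of the inverse error is within constant factors of $(m+\log\tau)\,\tau^{-1/m}$. Both statements are uniform in $n$. Together they give the required number of tensors, with its leading constant, for every error $\tau^{-o(1)}$ bounded away from one. In this range, optimal sketches use a vanishing fraction of the $\frac12\log\tau$ bit planes spent by uniform rounding. The constants are large, and the results are asymptotic.

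## 1. Introduction

Binary weights remove most of the multiplications from a convolutional layer, but a single binary tensor is a poor substitute for a trained filter. Guo, Yao, Zhao and Chen [1] therefore proposed network sketching, in which a filter with $t$ entries is expanded into $m$ scaled binary tensors. The parameter $m$ is meant to regulate the trade-off between cost and accuracy.

Their analysis bounds the relative squared error of a greedy expansion by $(1-1/t)^m$, with a refinement for refitted scale factors. This guarantees a small error only when $m$ is of order $t$. Uniform rounding already reaches error $\varepsilon$ with $\frac12\log t+\log(1/\varepsilon)+O(1)$ tensors. Neither bound says what the best trade-off is. Nor does it say how much can be saved by sharing tensors among filters, a possibility raised in [1] through the grouping of identical tensors.

In this paper we address both questions in the worst case. Arrange the $n$ filters as the columns of $W\in\mathbb R^{t\times n}$, where $t\ge n$. A *sketch* with $m$ tensors per filter is a product $BA$, where $B\in\{\pm1\}^{t\times mn}$ and $A\in\mathbb R^{mn\times n}$. Define
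$$e_m=\sup_{W\ne0}\ \min_{B,A}\frac{\|W-BA\|}{\|W\|},\qquad \tau=\frac tn .$$
Matrix norms are Frobenius norms, and logarithms are to base two. The case $n=1$ is the approximation problem of [1]. For larger $n$, the model allows any linear sharing of tensors.

Our first result (Theorem 1) concerns the retained energy, which is the measure used in the experiments of [1]. As $\tau\to\infty$, uniformly in $m$ and $n$,
$$1-e_m^2=\min\Big\{1,\ \frac{m\log\log\tau}{\log\tau}\Big\}+o(1).$$
Our second result (Theorem 2) describes the decay after this linear phase. For $C\tau^{1/m}\le m\le\tau/2$,
$$\log\frac1{e_m}=\Theta\big((m+\log\tau)\,\tau^{-1/m}\big),$$
with absolute constants. Consequently, if $\varepsilon=\tau^{-o(1)}$ is bounded away from one, the number of tensors per filter that is necessary and sufficient for error $\varepsilon$ is
$$\big(1-\varepsilon^2+o(1)\big)\,\frac{\log\tau}{\log\big(\log\tau/\log(2/\varepsilon)\big)}.$$
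In these formulas, the only effect of sharing is to replace $t$ by $t/n$.

The gain over uniform rounding also occurs for independent random weights. For Student weights whose degrees of freedom decrease to two, optimal scale factors improve the error exponent by an unbounded factor (Theorem 3).

Section 2 reviews earlier work. Section 3 constructs the sketches, and Section 4 develops the lower bounds. Section 5 combines them to prove the theorems, and Section 6 concludes.

## 2. Related Works

Most work on binary expansions concerns how to fit them. Rastegari et al. [2] solve the case of one tensor. After [1], several authors learn the scale factors or optimize them alternately with the tensors [3, 4, 5]. Pouransari et al. [6] find least squares solutions for one and two bits. Kueng and Tropp [7] study exact factorizations into a sign matrix and a real matrix.

Worst-case bounds are known for coarser models. Lev [8], extending work of Bollobás and Nikiforov and of Bilu and Linial, shows that every vector has cosine $\Omega(1/\sqrt{\log t})$ in absolute value with some zero-one vector, and that this is sharp. His extremal vector spreads its energy evenly over many scales, and our hard layers follow the same idea. Zadeh and Constantinides [9] study the worst-case angular error of product codes over a finite alphabet.

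The closest combinatorial results concern subset sums. The longest sequence of subset sums of $m$ real numbers in which each term is at least twice the previous one has length $(\frac12+o(1))m\log m$. Its order of magnitude goes back to Goemans and to Goldmann; see [10, 11]. Moulton [12] and Develin [13] represent geometric progressions as subset sums of smaller sets. These facts suggest the order $\log t/\log\log t$ for one filter at constant error. They do not give the dependence on precision. Moreover, a bound of this type for $mn$ tensors contains $\log(mn)$ in place of $\log m$, and so would leave open whether wide layers need only $O(1)$ tensors per filter.

Several of our tools are borrowed. The triangular use of parity functions in Section 3 comes from coin weighing [14] and from threshold gates with large weights [15, 16]. Lemma 3 is the entropy bound for the multi-user adder channel [17], with scales as users. We also use Maurey's sampling argument [18], the degrees of freedom identity for convex projections [19], and spectral sparsification [20].

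## 3. Ladder Sketching

Throughout, $m$ is a positive integer, $k=mn$ and $\ell=\log\tau$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

We first build a list of numbers whose subset sums have small relative error over a long range. We then turn such a list into a sketch of a layer.

### 3.1. Approximating the Weights

Fix integers $r\ge20$ and $M\ge2^{r+1}$. Split $M$ positions into $w=\lfloor M2^{-r}\rfloor$ *full blocks* of size $2^r$ and at most one block of each smaller power of two. Index a block of size $2^{r'}$ by $\{\pm1\}^{r'}$.

If $r'\ge16$, a *rung* of that block is a set $S\subseteq\{1,\dots,r'\}$ whose *depth* $d(S)=|S|-2$ is at least $r'/4$. Blocks with $r'<16$ have no rungs.

List all the rungs in rounds. In each round, visit the blocks in a fixed order and take from each a largest rung not yet listed, if there is one. A full block has at least $2^{r-1}$ rungs, so it contributes to every round. Call the list $S_0,\dots,S_{I-1}$, and put
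$$R_0=1,\qquad R_{i+1}=2^{-d(S_i)}R_i .$$
To position $z$ of a block of size $2^{r'}$ assign the number
$$a(z)=3\cdot2^{-r'}\sum_i R_i\,\chi_{S_i}(z),\qquad \chi_S(z)=\prod_{j\in S}z_j,$$
where the sum runs over the rungs of that block. Finally, the *cells* of rung $i$ are the $2^{|S_i|-1}$ disjoint subcubes $\{z:z|_{S_i}=v\}$ of its block for which $\chi_{S_i}(v)=1$.

> **Algorithm 1: Ladder encoding.**
> **Input:** $x\in(R_I,1]$. **Output:** a subset of the $M$ positions.
> 1. Find $i$ with $R_{i+1}<x\le R_i$, and set the residue to $x$.
> 2. Visit rung $i$, the rest of its round, and those rungs of the next round (if any) whose blocks precede the block of rung $i$.
> 3. At each visited rung, select cells one at a time and subtract their sums from the residue. Stop when the cells run out or the next one would make the residue negative.

**Lemma 1.** *Let*
$$L=\tfrac12M(r-18),\qquad p=\tfrac1{12}Mr2^{-r}.$$
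*For every $x\in[2^{-L},1]$, Algorithm 1 finds a subset whose sum is within $2^{-p}x$ of $x$.*

*Proof.* We first bound the total depth. Let $S$ be a uniformly random subset of $\{1,\dots,r'\}$, where $r'\ge16$. If $d(S)<r'/4$, then $d(S)\le(4/r')(r'/2-d(S))^2$. Since $\mathbb E(r'/2-d(S))^2=r'/4+4$,
$$\mathbb E\big[d(S)\mathbf 1\{d(S)\ge r'/4\}\big]\ge\frac{r'}2-2-\Big(1+\frac{16}{r'}\Big)\ge\frac{r'}2-4 .$$
Thus every block, including one with $r'<16$, has total depth at least $2^{r'-1}(r'-16)$. Summing over the blocks gives
$$\log\frac1{R_I}\ge\frac M2(r-16)-\sum_{r'<r}2^{r'-1}(r-r')\ge\frac M2(r-16)-2^r\ge L+p. \tag{1}$$

Next consider a cell of rung $i$. A character $\chi_{S_j}$ of the same block sums to zero on the cell unless $S_j\subseteq S_i$. The sum of $a$ over the cell is therefore
$$3\cdot2^{-|S_i|}\Big(R_i+\sum_{S_j\subsetneq S_i}R_j\chi_{S_j}(v)\Big).$$
Proper subsets are listed later, and all depths are at least $4$. So the inner sum has magnitude at most $R_i/3$, and the sum over the cell lies in $[R_{i+1}/2,\,R_{i+1}]$. The cells of rung $i$ together sum to at least $2^{|S_i|-2}R_{i+1}=R_i$. Hence rung $i$ turns any residue in $[0,R_i]$ into one in $[0,R_{i+1}]$.

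The algorithm visits consecutive rungs that lie in distinct blocks, so no position is selected twice. If rung $i$ is in the last round, the final residue is at most $R_I\le2^{-p}x$, by (1). Otherwise, at least $w-1$ rungs of full blocks are visited after rung $i$. The final residue is then at most $2^{-(w-1)r/4}R_{i+1}\le2^{-p}x$, because $w-1\ge M2^{-r}/3$. ∎

The parameter $r$ trades precision against range. Increasing it by one adds $M/2$ octaves of range and roughly halves the number of accurate bits.

### 3.2. Approximating the Layer

Sharing lets us store the largest rows exactly and rotate the others. This shortens the range that must be covered.

**Lemma 2.** *Let $\|W\|=1$, $0<\eta<1$ and $m\ge2$. There is a matrix $U\in\mathbb R^{t\times n}$ with $\|U\|\le1$ and the following properties.*

1. *The magnitudes of its nonzero entries lie in an interval whose endpoints have ratio $\sqrt\tau/\eta^2$.*
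2. *If every entry of $\hat U$ is, up to sign, a subset sum of one list of at most $m-2$ numbers, then $W$ has a sketch with $mn$ tensors and error at most $\|U-\hat U\|+2\eta$.*

*Proof.* Let $W_0$ keep the $n$ longest rows of $W$ and be zero elsewhere. The rows of $W-W_0$ have norms $\rho_i$ with $\rho_i^2\le1/n$. For a uniformly random orthogonal matrix $Q$, the matrix $V=(W-W_0)Q^T$ satisfies
$$\mathbb E\sum_{i,j}V_{ij}^4=\frac3{n+2}\sum_i\rho_i^4\le\frac3{n^2}.$$
Fix $Q$ with $\sum V_{ij}^4\le3/n^2$. Entries of magnitude above $1/(\eta n)$ have total energy at most $3\eta^2$. Entries of magnitude below $\eta/\sqrt{tn}$ have total energy at most $\eta^2$. Set both kinds to zero to obtain $U$. Then property 1 holds, and $\|W-W_0-UQ\|\le2\eta$.

A column of $\hat U$ has entries $\sigma_i\sum_ja_jv_{ij}$, with $\sigma_i=\pm1$ and $v_{ij}\in\{0,1\}$. The identity
$$\sigma_iv_{ij}=\tfrac12\sigma_i(2v_{ij}-1)+\tfrac12\sigma_i \tag{2}$$
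expresses this column through at most $m-1$ binary tensors. A coordinate vector lies in the span of any binary tensor and its copy with that coordinate flipped. So $n$ further tensors suffice to span the columns of $W_0$. Hence $W_0+\hat UQ$ is a sketch with $mn$ tensors. ∎

## 4. Limits of the Sketch Model

Every row of a sketch belongs to the codebook
$$\mathcal C_A=\{A^Tb:\ b\in\{\pm1\}^k\}\subset\mathbb R^n .$$
We show that one such codebook cannot serve Gaussian rows at too many scales.

Let $X\sim N(0,I_n/n)$, so that $\mathbb E|X|^2=1$ and $\mathbb E|X|^4\le3$. The relative distortion at scale $\lambda>0$ is
$$D_A(\lambda)=\mathbb E\operatorname{dist}(X,\lambda^{-1}\mathcal C_A)^2 .$$
The density of $X$ is at most $(n/2\pi)^{n/2}$, and the unit ball has volume at most $(2\pi\mathrm e/n)^{n/2}$. Therefore, in every dimension $n$,
$$\mathbb P(|X-x|\le u)\le(2u)^n\qquad(x\in\mathbb R^n,\ u>0). \tag{3}$$
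In this section, $q$ and $K$ are positive integers and $\delta=2^{-q}$.

### 4.1. Adding Across Scales

Codewords from well separated scales can be recovered from their sum. The sum of their sign vectors, however, has little entropy.

**Lemma 3.** *Let $T\ge1$ and $\rho>0$, and let $Z_1,\dots,Z_K\subseteq\mathbb Z^k\cap[-T,T]^k$ be nonempty. Suppose that for each $s$ the points $A^Tz$, $z\in Z_s$, have norm at most $\rho\delta^s$ and mutual distances greater than $4\rho\delta^{s+1}$. Then*
$$\sum_{s=1}^K\log|Z_s|\le\frac k2\log(19T^2K).$$

*Proof.* Suppose two tuples in $Z_1\times\dots\times Z_K$ first differ at index $s$. The images of their sums under $A^T$ are then at distance greater than $4\rho\delta^{s+1}-2\rho\sum_{j>s}\delta^j\ge0$. So the sum determines the tuple, and the sum of independent uniform elements of the $Z_s$ has entropy $\sum_s\log|Z_s|$.

Each of its $k$ coordinates is an integer random variable with variance at most $T^2K$. Add an independent uniform variable on $[0,1]$ and compare with a Gaussian of the same variance. This bounds the entropy of the coordinate by $\frac12\log\big(2\pi\mathrm e(T^2K+\frac1{12})\big)\le\frac12\log(19T^2K)$. ∎

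**Proposition 1.** *If $D_A(\lambda\delta^s)\le\delta^2$ for some $\lambda>0$ and all $s=1,\dots,K$, then*
$$K(q-6)\le\frac m2\log(19K).$$

*Proof.* Fix $s$ and let $\mathcal C=(\lambda\delta^s)^{-1}\mathcal C_A$. By Markov's inequality, with probability at least $1/2$ we have both $|X|\le2$ and $\operatorname{dist}(X,\mathcal C)\le2\delta$. On this event, a nearest point of $\mathcal C$ has norm at most $3$.

Among the points of $\mathcal C$ of norm at most $3$, take a maximal set with mutual distances greater than $12\delta$. Let $Z_s$ contain one sign vector for each chosen point. The balls of radius $14\delta$ about these points have total probability at least $1/2$. By (3), $|Z_s|\ge\frac12(28\delta)^{-n}\ge2^{n(q-6)}$. Now apply Lemma 3 with $T=1$ and $\rho=3\lambda$. ∎

### 4.2. Geometry of Coarse Codebooks

A codebook that retains only part of the energy at some scale may have few points there. To obtain the sharp constant, we count points in its convex hull instead. The next lemma says that a polytope retaining a fraction $\gamma$ of the Gaussian energy has, at fine resolution, roughly the covering number of a set of dimension at least $\gamma n$. The required resolution does not depend on $n$.

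**Lemma 4.** *Let $P\subset\mathbb R^n$ be a polytope containing $0$, and let $\gamma=1-\mathbb E\operatorname{dist}(X,P)^2$. If $N$ balls of radius $\zeta\in(0,1]$ cover $P$, then for every $\eta\in(0,1]$,*
$$\frac1n\log N\ge(\gamma-\eta)\log\frac1\zeta-\frac2\eta-1 .$$

*Proof.* We first choose a dilation of $P$. Let $\Pi_u$ be the nearest point map onto $uP$, and let $F(u)=\mathbb E|X-\Pi_uX|^2$. The function $F$ is nonincreasing with values in $[0,1]$, and $|\Pi_ux|\le|x|$. Testing with the point $(1+\eta)\Pi_uX$ gives
$$F((1+\eta)u)\le F(u)-2\eta\,\mathbb E\langle X-\Pi_uX,\Pi_uX\rangle+\eta^2 .$$
Suppose the expectation on the right exceeded $\eta$ for all $u=(1+\eta)^j$ with $0\le j\le\lfloor\eta^{-2}\rfloor$. Then $F$ would decrease by more than $1$, which is impossible. So it is at most $\eta$ for some $u\in[1,\mathrm e^{1/\eta}]$. Fix this $u$ and write $\Pi=\Pi_u$. Then
$$\mathbb E\langle X,\Pi X\rangle=1-F(u)-\mathbb E\langle X-\Pi X,\Pi X\rangle\ge\gamma-\eta .$$

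The map $\Pi$ is Lipschitz and piecewise affine. At almost every $x$, its derivative is the orthogonal projection onto the direction space of a face of $uP$. Call the rank of this projection $\kappa(x)$. Gaussian integration by parts gives
$$\mathbb E\,\kappa(X)=n\,\mathbb E\langle X,\Pi X\rangle\ge(\gamma-\eta)n. \tag{4}$$

Put $\xi=u\zeta$ and $Y=\Pi X+\xi X$. The map $x\mapsto\Pi x+\xi x$ is injective, because $\langle\Pi x-\Pi x',x-x'\rangle\ge0$. Its Jacobian determinant is $\xi^n(1+1/\xi)^{\kappa(x)}$. The differential entropy of $Y$ is therefore
$$h(Y)=h(X)+n\log\xi+\mathbb E\,\kappa(X)\log(1+1/\xi).$$

On the other hand, $N$ balls of radius $\xi$ cover $uP$. Let $Y_0$ be the center of the first one that contains $\Pi X$. Then $\mathbb E|Y-Y_0|^2\le4\xi^2$. The isotropic Gaussian maximizes entropy under a second moment constraint, so
$$h(Y)\le\log N+h(Y-Y_0\mid Y_0)\le\log N+h(X)+n\log(2\xi).$$
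Comparing the two expressions yields $\log N\ge\mathbb E\,\kappa(X)\big(\log(1/\zeta)-\log u\big)-n$. The lemma follows from (4), $\kappa\le n$ and $\log u\le2/\eta$. ∎

**Proposition 2.** *For $q\ge5$ and every $A$,*
$$\frac1K\sum_{s=1}^K\big(1-D_A(\delta^s)\big)\le\frac{m\,(\log(19K)+4q)}{2qK}+\frac C{\sqrt q}.$$

*Proof.* Fix $s$. Let $\mathcal G$ consist of $0$ and the points of $\delta^{-s}\mathcal C_A$ of norm at most $q$. Let $P$ be its convex hull. When $|X|\le q/2$, the origin is closer to $X$ than every discarded point. Also, $\mathbb E[|X|^2\mathbf 1\{|X|>q/2\}]\le12/q^2$. The quantity $\gamma$ of Lemma 4 thus satisfies
$$\gamma\ge1-D_A(\delta^s)-12/q^2 .$$

Put $T=\delta^{-2}=4^q$. Every $x\in P$ is the mean of a random element of $\mathcal G$. The average of $T$ independent copies of that element has mean squared distance at most $q^2/T$ from $x$. Hence $x$ is within $q\delta$ of an average of $T$ elements of $\mathcal G$.

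Among all such averages, take a maximal set with mutual distances greater than $4q\delta$. Each chosen point has norm at most $q$ and equals $(T\delta^s)^{-1}A^Tz$ for some $z\in\mathbb Z^k\cap[-T,T]^k$. Let $Z_s$ contain one such $z$ for each chosen point.

The balls of radius $5q\delta\le1$ about the chosen points cover $P$. Lemma 4, with $\eta=q^{-1/2}$, gives
$$\frac1n\log|Z_s|\ge(\gamma-q^{-1/2})\big(q-\log(5q)\big)-2\sqrt q-1\ge\big(1-D_A(\delta^s)\big)q-C\sqrt q .$$
Sum over $s$, apply Lemma 3 with $\rho=Tq$, and divide by $qK$. ∎

### 4.3. Constructing a Hard Layer

So far $A$ has been fixed before the rows are drawn, whereas a sketch may choose $A$ after seeing the layer. The next proposition closes this gap without any loss that grows with $n$. It uses two published results.

- **Sparsification [20].** For any $b_1,\dots,b_t\in\mathbb R^k$ there are weights $\omega_i\ge0$, at most $4k$ of them nonzero, such that $\sum b_ib_i^T\preceq\sum\omega_ib_ib_i^T\preceq9\sum b_ib_i^T$.
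- **Gaussian concentration [21].** Let $f$ be a $1$-Lipschitz function of independent Gaussian variables with variances at most $\sigma^2$. Then $\operatorname{Var}f\le\sigma^2$, and each of the events $f>\mathbb Ef+\eta$ and $f<\mathbb Ef-\eta$ has probability at most $\exp(-\eta^2/2\sigma^2)$.

Define $\Delta\in[0,1]$ by
$$\Delta^2=\inf_A\frac1K\sum_{s=1}^KD_A(\delta^s).$$

**Proposition 3.** *There is an absolute constant $C_0$ such that, if $0<\eta<1$ and*
$$\tau\ge C_0\,m(m+\ell)\,\eta^{-3}\,4^{qK}, \tag{5}$$
*then $e_m\ge\Delta-4\eta$.*

*Proof.* We first construct a finite family $\mathcal A$ with the following property: whenever $\|BA\|\le2$, some $A'\in\mathcal A$ satisfies $\|B(A-A')\|\le\eta$.

Sparsify the rows of $B$ and round the weights up to integers. This gives a matrix $G=\sum\lceil\omega_i\rceil b_ib_i^T$ with
$$B^TB\preceq G\preceq10B^TB .$$
Taking traces shows that each integer weight is at most $10t$. So at most $(11t\cdot2^k)^{4k}$ matrices $G$ arise as $B$ varies.

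For each $G$, consider the seminorm $\|A\|_G=\operatorname{tr}(A^TGA)^{1/2}$. Its ball of radius $7$ has an $\eta$-net of size at most $(15/\eta)^{kn}$. Let $\mathcal A$ be the union of these nets. It has the required property, because $\|BA\|\le\|A\|_G\le\sqrt{10}\,\|BA\|$ for all $A$. Using $\log(11t)\le4n+\ell$, we obtain
$$\log|\mathcal A|\le4k^2+4k\log(11t)+kn\log(15/\eta)\le Cn^2m(m+\ell)/\eta. \tag{6}$$

Now let $N=\lceil C_1m(m+\ell)\eta^{-3}\rceil$, with $C_1$ a large absolute constant, and let $\lambda=(nNK)^{-1/2}$. For each $s=1,\dots,K$, give $W$ exactly $nN4^{qs}$ independent rows distributed as $\lambda\delta^sX$. By (5), these fit into $t$ rows if $C_0$ is large enough. Set the remaining rows to zero. Each scale carries expected energy $1/K$, so $\mathbb E\|W\|^2=1$. Every entry has variance at most $\sigma^2=1/(n^2N)\le\eta^2$.

For fixed $A$, the function $f_A(W)=\min_B\|W-BA\|$ is $1$-Lipschitz. The minimum is taken row by row, so
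$$\mathbb Ef_A(W)^2\ge\frac1K\sum_{s=1}^KD_{A/\lambda}(\delta^s)\ge\Delta^2 .$$
The variance bound then gives $\mathbb Ef_A(W)\ge\Delta-\eta$. Hence, with probability at least $1-(|\mathcal A|+1)\exp(-\eta^2n^2N/2)$,
$$0<\|W\|\le1+\eta\qquad\text{and}\qquad f_{A'}(W)\ge\Delta-2\eta\quad\text{for all }A'\in\mathcal A .$$
By (6), this probability is positive when $C_1$ is large. Fix such a $W$.

An optimal sketch $BA$ is an orthogonal projection of $W$, so $\|BA\|\le2$. The property of $\mathcal A$ gives $\|W-BA\|\ge\Delta-3\eta$. Thus $(1+\eta)e_m\ge\Delta-3\eta$, and the claim follows since $e_m\le1$. ∎

## 5. Main Results

### 5.1. Retained Energy

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m,n\ge1$ and $\tau\ge C$,*
$$\Big|\,1-e_m^2-\min\Big\{1,\frac{m\log\log\tau}{\log\tau}\Big\}\Big|\le\frac C{(\log\log\tau)^{1/3}} .$$

*Proof.* We begin with the construction. We may assume $m\ge2$, since $e_1\le1$. Apply Lemma 2 with $\eta=1/\ell$. In Lemma 1, take
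$$r=\lfloor\log\ell-2\log\log\ell\rfloor,\qquad M=2^{r+1}.$$
Then $p=r/6$ and $L=2^r(r-18)\le\ell/\log\ell$.

The nonzero magnitudes in $U$ can be split among $J=\lceil(\ell/2+2\log\ell)/L\rceil$ intervals, each with endpoint ratio $2^L$. One rescaled ladder serves one interval, and we can afford $J'=\lfloor(m-2)/M\rfloor$ ladders. Serve the $\min\{J,J'\}$ intervals that carry the most energy, and replace all other entries by zero. Then
$$\|U-\hat U\|^2\le1-\min\{1,J'/J\}+2^{-r/3}.$$
Moreover,
$$\frac{J'}J\ge\frac{(m-2-M)(r-18)}{\ell+4\log\ell+2L}.$$
Since $Mr\le2\ell/\log\ell$, it follows that
$$1-e_m^2\ge\min\Big\{1,\frac{m\log\ell}{\ell}\Big\}-C\,\frac{\log\log\ell}{\log\ell}.$$

For the converse we may assume $m\le\ell/\log\ell$. Take
$$q=\lceil(\log\ell)^{2/3}\rceil,\qquad K=\Big\lfloor\frac{\ell-6\log\ell}{2q}\Big\rfloor,\qquad\eta=\frac1\ell .$$
Then $\tau4^{-qK}\ge\ell^6$. For large $\tau$, condition (5) holds and $19K\le\ell$. Propositions 3 and 2 give
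$$1-e_m^2\le1-\Delta^2+\frac8\ell\le\frac{m(\log\ell+4q)}{\ell-6\log\ell-2q}+\frac C{\sqrt q}\le\frac{m\log\ell}\ell+\frac C{(\log\ell)^{1/3}} .\qquad∎$$

### 5.2. Reconstruction Error

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $C\tau^{1/m}\le m\le\tau/2$,*
$$c\,(m+\log\tau)\,\tau^{-1/m}\le\log\frac1{e_m}\le C\,(m+\log\tau)\,\tau^{-1/m}.$$

*Proof.* Put $\theta=\tau^{1/m}\ge1$, so that $\ell=m\log\theta$. The target quantity is
$$\Phi=\frac{m(1+\log\theta)}{\theta}.$$

For the construction, take $r=\lceil\log\theta\rceil+21$ and $M=m-2$ in Lemma 1. The assumption $m\ge C\theta$ ensures $M\ge2^{r+1}$. Since $\log\theta\le M/2$ and $p\le M/2$,
$$L\ge\frac\ell2-\log\theta+\frac{3M}2\ge\frac\ell2+2p .$$
So one ladder covers the whole interval of Lemma 2 with $\eta=2^{-p}$, and $e_m\le3\cdot2^{-p}$. We have $p\ge r/6\ge7/2$, and hence $\log(1/e_m)\ge p/2\ge c\Phi$.

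For the converse, fix a large absolute constant $\theta_0$. We distinguish two cases.

*Case $\theta>\theta_0$.* Put
$$K=\lfloor2^{-15}\theta\rfloor,\qquad q=\Big\lfloor\frac{\ell-8m}{2K}\Big\rfloor .$$
We have $19K\le2^{-10}\theta$ and $12K\le m$. Therefore
$$2qK>\ell-9m\ge m\log(19K)+12K .$$
In particular $q>6$. By Proposition 1, every $A$ satisfies $D_A(\delta^s)>\delta^2$ for some $s\le K$. Hence $\Delta\ge\delta/\sqrt K$.

Take $\eta=\delta/(8\sqrt K)$. For large $\theta_0$ we have $q\le2^{15}m\log\theta/\theta\le m$. Also $K\le m$, $\ell\le m^2$ and $m\ge\theta_0$. Consequently
$$C_0\,m(m+\ell)\eta^{-3}\le2^{10}C_0\,m^5\,2^{3m}\le2^{8m}\le\tau4^{-qK}.$$
Proposition 3 now gives $e_m\ge\delta/(2\sqrt K)$. Thus $\log(1/e_m)\le q+1+\log\theta\le C\Phi$, where the last step uses $m\ge\theta$.

*Case $\theta\le\theta_0$.* Here $\Phi\ge m/\theta_0$, so it suffices to show $e_m\ge\varepsilon$ for $\varepsilon=4^{-m}/100$. Let $W$ have independent $N(0,1/(tn))$ entries. For fixed $B$, the matrices $BA$ form a subspace of codimension at least $n(t-k)\ge tn/2$. Apply (3) in its orthogonal complement. The probability that $W$ is within $2\varepsilon$ of the subspace is at most $(6\varepsilon)^{tn/2}$.

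Summed over the $2^{tnm}$ choices of $B$, these probabilities total at most $1/4$. Also $\mathbb P(\|W\|>2)\le1/4$. So some $W$ has relative error at least $\varepsilon$ for every sketch. ∎

**Corollary 1.** *Let $m(\varepsilon)$ be the least $m$ with $e_m\le\varepsilon$. Suppose that $\tau\to\infty$, that $\varepsilon\in(0,1)$ is bounded away from one, and that $\Lambda=\log\tau/\log(2/\varepsilon)\to\infty$. Then, uniformly in $n$,*
$$m(\varepsilon)=\big(1-\varepsilon^2+o(1)\big)\frac{\log\tau}{\log\Lambda}.$$

*Proof.* We have $\Lambda\le\ell$. By passing to subsequences, we may assume that $\varepsilon$ converges and that $\log\Lambda/\log\ell\to\alpha\in[0,1]$. If $\lim\varepsilon>0$, then $\alpha=1$ and Theorem 1 gives the claim. So assume $\varepsilon\to0$, and fix a small $\xi>0$.

For $m=\lceil(1+\xi)\ell/\log\Lambda\rceil$, we have $\theta=\tau^{1/m}\le\Lambda^{1/(1+\xi)}=o(m)$. Theorem 2 gives $\log(1/e_m)\ge c\ell/\theta\ge\ell/\Lambda$ eventually, so $e_m\le\varepsilon$.

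For $m=\lfloor(1-\xi)\ell/\log\Lambda\rfloor$, we show that $e_m>\varepsilon$ eventually. If $\alpha=1$, this follows from Theorem 1. If $\alpha<1$, take $\xi<1-\alpha$. Then $\theta=\Lambda^{(1+o(1))/(1-\xi)}=o(m)$, and Theorem 2 gives $\log(1/e_m)\le C\ell/\theta=o(\log(1/\varepsilon))$. Since $e_m$ is nonincreasing in $m$, letting $\xi\to0$ completes the proof. ∎

### 5.3. Heavy-tailed Weights

Finally, we consider a single filter with random entries, in the distributional formulation of [6]. Let $Z$ have the Student distribution with $2+\beta$ degrees of freedom, where $\beta>0$. Put
$$d_m^2=\inf_{a\in\mathbb R^m}\mathbb E\operatorname{dist}(Z,\mathcal C_a)^2 .$$

Two benchmarks are useful. An unrestricted codebook with $2^m$ points achieves root mean square error of order $2^{-m}$ [22], so its exponent is $1$. A uniform codebook on $[-R,R]$ must balance the squared errors $R^24^{-m}$ and $R^{-\beta}$, which gives the exponent $\beta/(2+\beta)$. For small $\beta$, optimal binary expansions lie strictly between the two.

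**Theorem 3.** *For each sufficiently small $\beta>0$, the lower and upper limits of $m^{-1}\log(1/d_m)$ as $m\to\infty$ are both*
$$\frac\beta4\Big(\log\frac1\beta+O\Big(\log\log\frac1\beta\Big)\Big).$$

*Proof.* For the construction, use Lemma 1 with $M=m-1$ and $r=\lfloor\log(1/\beta)\rfloor-2$. Then $p\ge\beta L/2$. Rescale the ladder to cover $[2^{-L}R,R]$, where $R=2^{(1-\beta/2)L}$, and send all other magnitudes to zero. By (2), the signs cost one further tensor. Therefore
$$d_m^2\le4^{-p}\,\mathbb EZ^2+4^{-L}R^2+\mathbb E[Z^2\mathbf 1\{|Z|>R\}]\le C_\beta R^{-\beta}.$$
The lower limit is thus at least $\frac\beta4(1-\frac\beta2)(r-18)$.

For the converse, write $Z=\Sigma X$, where $X$ is standard normal and $\Sigma$ is independent of $X$. The density of $\Sigma$ is at least $c_\beta\sigma^{-3-\beta}$ for $\sigma\ge1$. So, for every $a$,
$$\mathbb E\operatorname{dist}(Z,\mathcal C_a)^2\ge c_\beta\int_1^\infty D_a(\sigma)\,\sigma^{-\beta}\,\frac{d\sigma}\sigma .$$
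Take $K=\lceil\beta^{-1}\log(1/\beta)\rceil$ and $q=\lfloor m\log(19K)/(2K)\rfloor+7$. By Proposition 1, for every $\lambda\in[1,2)$, one of the scales $\lambda2^{qs}$ with $0\le s<K$ has $D_a>4^{-q}$. Integrating over $\lambda$ gives
$$d_m^2\ge c'_\beta\,4^{-q}\,2^{-\beta qK}.$$
The upper limit is therefore at most $\big(\frac\beta4+\frac1{2K}\big)\log(19K)$, which has the stated form. ∎

## 6. Conclusions

We have determined the worst-case energy retained by optimal sketches, up to an additive term that vanishes as $\tau=t/n$ grows. For $C\tau^{1/m}\le m\le\tau/2$, we have determined the logarithm of the worst-case error up to constant factors. The construction interleaves parity ladders to trade range for precision. The lower bounds show that neither other scale factors nor any linear sharing among filters improves these laws.

The results concern weight reconstruction rather than classification accuracy, and their constants are too large to guide the design of two-bit or three-bit models. The leading constant in Theorem 2 remains open.
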